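# A Short Analysis of SVD and Gram-Schmidt for Rotation Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy rotation matrix can be made orthogonal again by SVD or by Gram-Schmidt. Levinson et al. showed that under small Gaussian noise the first procedure has half the expected squared error of the second. We give a short proof of their result that treats both procedures together, using one trace inequality and one exact identity. The error estimates require no smoothness of the matrix decompositions and no series expansion. They hold for perturbations of every size, so expectations can be taken directly.

## 1 Introduction

How much noise is left after a perturbed rotation is orthogonalized? For $3\times3$ matrices with i.i.d. Gaussian noise of variance $\sigma^2$, Levinson et al. [1, Proposition 1 and Corollary 1] found an expected squared error of $3\sigma^2+O(\sigma^3)$ for SVD and $6\sigma^2+O(\sigma^3)$ for Gram-Schmidt. This is their main theoretical argument for using SVD to predict rotations in neural networks.

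The constants come from an easy formal calculation. The work lies in showing that the first-order expansions exist, and that their remainders can be averaged over unbounded noise.

We obtain both facts from a feature that the two procedures share. Each factors its input as $QP$, where $Q$ is orthogonal and *the eigenvalues of $P$ are real and nonnegative*. This forces the trace of $Q$ to be large when the input is near $I$, and an orthogonal matrix with large trace is itself near $I$. Our contributions are:

- A single elementary lemma that gives the expansions for SVD and Gram-Schmidt, with a remainder bound valid for all inputs, including singular ones.
- A resulting proof of the error formulas of [1], including their $SO(n)$ versions, in every dimension and for any isotropic noise with a finite third moment.

## 2 Related Work

Orthogonalization by SVD is classical [2], and Gram-Schmidt was proposed for deep rotation estimation in [3]. The comparison in [1] substitutes first-order expansions of the factors into each decomposition and matches coefficients. It takes the existence of these expansions for granted. For the SVD at $I$, where all singular values coincide, existence is a case of Rellich's theorem [4]. It also leaves implicit the passage from a fixed perturbation to an expectation. Choy [5] recently revisited the SVD half of the result.

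The shortest rigorous route we know is the differential calculus of matrix factorizations [6, 7]. One shows that the polar and QR factors are smooth, differentiates their product, and splits the perturbation into an antisymmetric part and a symmetric or triangular part. Taylor's theorem then controls small noise, and large noise is bounded separately. For the polar factor one can instead expand $M(M^TM)^{-1/2}$ in a power series. We take the splitting from [1, 6], but need neither smoothness, nor Taylor's theorem, nor the division into small and large noise.

Closest in technique are the matrix-equation methods of numerical analysis [8, 9], from which we borrow the idea of keeping the quadratic terms in an exact equation. There the relevant solution is located by a fixed-point or continuity argument, under a smallness assumption. Our trace inequality replaces that step, and we know of no earlier use of it for this purpose. Second-order bounds also appear in work on retractions, with separate proofs for the polar and QR factors: see [10] for tangent perturbations and [11] for general ones.

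## 3 Analysis

All matrices are real and $n\times n$, and $\|\cdot\|$ is the Frobenius norm. Let $M=U\Sigma V^T$ be an SVD, and let $M=QR$ be a QR decomposition in which $R$ has nonnegative diagonal. In the notation of [1],

$$
\begin{aligned}
\mathtt{SVDO}(M)&=UV^T, & \mathtt{SVDO}^+(M)&=U\,\mathrm{diag}(1,\dots,1,\det(UV^T))\,V^T,\\
\mathtt{GS}(M)&=Q, & \mathtt{GS}^+(M)&=Q\,\mathrm{diag}(1,\dots,1,\det Q).
\end{aligned}
$$

If a decomposition is not unique, any choice is allowed (a measurable one, when we take expectations).

In this section $O(t)$ denotes a quantity of norm at most $Ct$, where $C$ depends only on $n$. **We never assume that $t$ is small.**

### 3.1 Error analysis

Let $M=I+\sigma N$ with $\sigma\ge0$, and put $\varepsilon=\sigma\|N\|$. Write $N=S+A$ with $S$ symmetric and $A$ antisymmetric. Also write $N=L+D+T$ with $L$ strictly lower triangular, $D$ diagonal and $T$ strictly upper triangular.

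**Proposition 1.** *For every $N$ and $\sigma$, the following hold.*

1. *(SVD) We have*
$$\mathtt{SVDO}(M)=I+\sigma A+O(\varepsilon^2),\qquad V\Sigma V^T=I+\sigma S+O(\varepsilon^2).$$
*Moreover, let $S=U_0\Sigma_1U_0^T$ be an orthogonal diagonalization, and let $U_1,V_1$ be any antisymmetric matrices with $U_1+V_1^T=U_0^TAU_0$. Then*
$$U_0(I+\sigma U_1)\cdot(I+\sigma\Sigma_1)\cdot(I+\sigma V_1)^TU_0^T \tag{1}$$
*is an SVD of $M$ to first order in $\sigma$.*

2. *(QR) We have*
$$\mathtt{GS}(M)=I+\sigma(L-L^T)+O(\varepsilon^2),\qquad R=I+\sigma(D+T+L^T)+O(\varepsilon^2).$$

*The expansions of $\mathtt{SVDO}$ and $\mathtt{GS}$ also hold for $\mathtt{SVDO}^+$ and $\mathtt{GS}^+$, and all four orthogonalizations equal $I+O(\varepsilon)$.*

**Corollary 1.** *Suppose the entries of $N$ are uncorrelated with mean $0$ and variance $1$, and $\mathbb E\|N\|^3<\infty$. Then, up to $O(\sigma^3\,\mathbb E\|N\|^3)$,*

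$$
\begin{aligned}
\mathbb E\|\mathtt{SVDO}(M)-I\|^2&=\tfrac{n(n-1)}2\sigma^2, &\qquad \mathbb E\|\mathtt{GS}(M)-I\|^2&=n(n-1)\sigma^2,\\
\mathbb E\|\mathtt{SVDO}(M)-M\|^2&=\tfrac{n(n+1)}2\sigma^2, & \mathbb E\|\mathtt{GS}(M)-M\|^2&=n^2\sigma^2.
\end{aligned}
$$

*These formulas remain true for $\mathtt{SVDO}^+$ and $\mathtt{GS}^+$, and when $I$ is replaced throughout by any $R_0\in SO(n)$.*

For $n=3$ and Gaussian noise we recover the values $3\sigma^2,6\sigma^2,6\sigma^2,9\sigma^2$ of [1].

Two comments on (1) are in order. First, [1] calls $U_0\Sigma_1U_0^T$ an SVD of $S$, but $\Sigma_1$ must be allowed negative entries, as $N=-I$ shows. Second, "to first order" means that the product equals $M$, and the outer factors are orthogonal, modulo $\sigma^2$. Appendix A shows that some choice in (1) is also the Taylor expansion of an exact SVD. That is the fact assumed in [1], and nothing in this section depends on it.

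The proposition rests on the following lemma. Let $\Pi$ be either of the linear maps

$$\Pi_{\rm SVD}(N)=A,\qquad \Pi_{\rm GS}(N)=L-L^T.$$

We use only that $\Pi$ fixes every antisymmetric matrix and that $\Pi(I)=0$.

**Lemma 1.** *Let $I+E=QP$, where $Q$ is orthogonal, $\Pi(P)=0$, and all eigenvalues of $P$ are real and nonnegative. Then, with $\varepsilon=\|E\|$,*

$$Q=I+O(\varepsilon),\qquad Q=I+\Pi(E)+O(\varepsilon^2),\qquad P=I+E-\Pi(E)+O(\varepsilon^2).$$

*Proof.* Put $X=Q-I$ and $x=\|X\|\le2\sqrt n$.

*The trace inequality.* If $Pv=\lambda v$ with $\|v\|=1$, then $\lambda=\|QPv\|=\|v+Ev\|\ge1-\varepsilon$. Hence $\operatorname{Tr}P\ge n-n\varepsilon$. Since $Q^T=P-Q^TE$ and $\operatorname{Tr}(Q^TE)\le\sqrt n\,\varepsilon$,

$$x^2=2(n-\operatorname{Tr}Q)=2\big(n-\operatorname{Tr}P+\operatorname{Tr}(Q^TE)\big)\le4n\varepsilon. \tag{2}$$

*The identity.* Put $G=\tfrac12X^TX$. The equation $Q^TQ=I$ reads $X+X^T+2G=0$, so $X+G$ is antisymmetric, and

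$$P=(I+X^T)(I+E)=I+E-(X+G)+(X^TE-G). \tag{3}$$

Applying $\Pi$ gives

$$X-\Pi(E)=\Pi(X^TE-G)-G=O(x\varepsilon+x^2). \tag{4}$$

By (2) and $x\le2\sqrt n$, the right side of (4) is $O(\varepsilon)$. Therefore $x=O(\varepsilon)$, which is the first claim. But then the right side of (4) is $O(\varepsilon^2)$, which is the second. The third follows from (3). ∎

*Proof of Proposition 1.* Apply the lemma, with $E=\sigma N$, to

$$M=(UV^T)(V\Sigma V^T)\qquad\text{and}\qquad M=QR.$$

The factor $V\Sigma V^T$ is symmetric, so $\Pi_{\rm SVD}$ annihilates it. The factor $R$ is upper triangular, so $\Pi_{\rm GS}$ annihilates it. Their eigenvalues are the diagonal entries of $\Sigma$ and of $R$, which are nonnegative. This gives all the estimates for $\mathtt{SVDO}$, $\mathtt{GS}$ and their companion factors.

The special orthogonalizations alter the orthogonal factor $Q$ only if $\det Q=-1$, and then by a matrix of norm $2$. In that case $-1$ is an eigenvalue of $Q$, so $2\le x\le x^2$, where $x=\|Q-I\|=O(\varepsilon)$. The alteration is thus both $O(\varepsilon)$ and $O(\varepsilon^2)$.

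Finally, modulo $\sigma^2$ the product (1) is

$$I+\sigma U_0(U_1+\Sigma_1+V_1^T)U_0^T=I+\sigma(A+S)=M.$$

Its outer factors are orthogonal modulo $\sigma^2$ because $U_1,V_1$ are antisymmetric. Its middle factor is diagonal, and positive for small $\sigma$. ∎

*Proof of Corollary 1.* Let $F$ be any of the four orthogonalizations, and $\Pi$ the corresponding map. The proposition and the inequality $\big|\|Y\|^2-\|Z\|^2\big|\le\|Y-Z\|(\|Y\|+\|Z\|)$ give

$$
\begin{aligned}
\|F(M)-I\|^2&=\sigma^2\|\Pi(N)\|^2+O(\sigma^3\|N\|^3),\\
\|F(M)-M\|^2&=\sigma^2\|N-\Pi(N)\|^2+O(\sigma^3\|N\|^3).
\end{aligned}
$$

These hold for every $N$, so we may take expectations. Each of the $n(n-1)/2$ pairs $a=N_{ij}$, $b=N_{ji}$ with $i>j$ contributes to the squared norms as follows.

| Matrix | Contribution of a pair | Its mean | Mean from the diagonal | Total |
|---|---|---|---|---|
| $A$ | $(a-b)^2/2$ | $1$ | $0$ | $n(n-1)/2$ |
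| $L-L^T$ | $2a^2$ | $2$ | $0$ | $n(n-1)$ |
| $S$ | $(a+b)^2/2$ | $1$ | $n$ | $n(n+1)/2$ |
| $D+T+L^T$ | $(a+b)^2$ | $2$ | $n$ | $n^2$ |

For $M=R_0+\sigma N$, multiply $M$ and its decomposition on the left by $R_0^T$. This preserves distances and determinants, and the new noise $R_0^TN$ satisfies the same hypotheses. ∎

### 3.2 Summary

The trace inequality gives the crude bound $\|Q-I\|=O(\sqrt\varepsilon)$. Substituting it into (4) improves it to $O(\varepsilon)$, and substituting again gives the expansion. The two procedures differ only in $\Pi$. SVD estimates each infinitesimal angle by the average of $a$ and $-b$, while Gram-Schmidt uses $a$ alone, and averaging halves the variance.

## 4 Conclusion

The factor of two between Gram-Schmidt and SVD follows from orthogonality, a sign condition on eigenvalues, and a count of variances. One argument covers both procedures and their $SO(n)$ versions. It uses the noise distribution only through its first three moments.

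## A Expansion of an exact SVD

For completeness we prove the fact that [1] takes as its starting point. Here $N$ is fixed, $\sigma\to0^+$, and implied constants may depend on $N$.

**Proposition 2.** *For some choice of $U_0,\Sigma_1,U_1,V_1$ as in Proposition 1, the three factors in (1) agree up to $O(\sigma^2)$ with those of an exact SVD of $I+\sigma N$.*

*Proof.* We first show that a real-analytic symmetric matrix $H(\sigma)$ is diagonalized near $0$ by a real-analytic orthogonal matrix. This is Rellich's theorem [4], and the argument is the classical reduction (compare [12, Ch. II]).

Induct on the size of $H$. Subtracting a scalar matrix, assume $\operatorname{Tr}H\equiv0$. If $H\equiv0$ we are done. Otherwise, divide by a power of $\sigma$ so that $H(0)\neq0$. Then $H(0)$ is not scalar. In a suitable orthonormal basis it is therefore $\mathrm{diag}(\lambda I,H_2)$, where both blocks are nonempty and $H_2-\lambda I$ is invertible. Put

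$$K=\begin{pmatrix}0&-Y^T\\Y&0\end{pmatrix}.$$

The lower left block of the symmetric matrix $e^{-K}H(\sigma)e^{K}$ vanishes at $(\sigma,Y)=(0,0)$. Its derivative in $Y$ there is the invertible map $Y\mapsto(H_2-\lambda I)Y$. By the analytic implicit function theorem, the block vanishes along an analytic curve $Y(\sigma)$. The induction hypothesis now applies to the two diagonal blocks.

Take $H=M^TM$, and let $V=U_0(I+\sigma V_1)+O(\sigma^2)$ diagonalize it. Orthogonality of $V$ makes $U_0$ orthogonal and $V_1$ antisymmetric. The eigenvalues are analytic, so one permutation of the columns puts them in decreasing order for all small $\sigma>0$.

Write $M=QP$ with $Q=\mathtt{SVDO}(M)$ and $P=H^{1/2}$. Then $V$ also diagonalizes $P$, so $M=(QV)(V^TPV)V^T$ is an exact SVD. By Proposition 1,

$$V^TPV=I+\sigma U_0^TSU_0+O(\sigma^2),\qquad QV=U_0\big(I+\sigma(V_1+U_0^TAU_0)\big)+O(\sigma^2).$$

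Hence $\Sigma_1=U_0^TSU_0$ is diagonal, and $U_1=V_1+U_0^TAU_0$ is antisymmetric with $U_1+V_1^T=U_0^TAU_0$. ∎

## B Accuracy of the error estimates for symmetric noise

**Corollary 2.** *Suppose in Corollary 1 that $N$ and $-N$ have the same distribution and that $\mathbb E\|N\|^4<\infty$, as for Gaussian noise. Then the remainder improves to $O(\sigma^4\,\mathbb E\|N\|^4)$.*

*Proof.* We use the notation of Section 3, and reduce to $R_0=I$ as before. Put $K=\Pi(E)$. Replacing $X$ by $K$ in the middle expression of (4) changes it by $O(\varepsilon^3)$. Thus

$$X=K+B+O(\varepsilon^3),\qquad B=\Pi\big(K^TE-\tfrac12K^TK\big)-\tfrac12K^TK.$$

This also holds for the special orthogonalizations, since any alteration has norm $2\le x^3$. For $Z=K$ or $Z=K-E$, using $X-K=O(\varepsilon^2)$, we get

$$\|Z+(X-K)\|^2=\|Z\|^2+2\operatorname{Tr}(Z^TB)+O(\varepsilon^4).$$

The left side is $\|F(M)-I\|^2$ or $\|F(M)-M\|^2$, respectively. The middle term on the right is a homogeneous cubic in $N$, so its expectation is zero. ∎
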